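# Robust Two-Stage Optimization with Covariates: A Sharp Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Parys and Bennouna (2022) learn two-stage decisions by perturbing the covariates at a scale $h$ and guarding against a Neyman divergence ball of radius $r$. Their out-of-sample guarantee is asymptotic and has a slack of order $\sqrt r/h+r/h^2$. We center the ball at the perturbed empirical distribution and prove a finite-sample guarantee with a slack of order $r$. It holds for every distribution, for nonsmooth convex losses, and with all measurable second-stage plans allowed. The failure probability has the exponent of a chi-square tail with an explicit number $p$ of degrees of freedom, of order $h^{-d}$ for $d$ covariates. This exponent cannot be improved, and for uniform perturbations and $N$ samples the critical radius is asymptotically $p/N$. For the original ball we determine the optimal order of the slack at radii $O(p/N)$, and show that the earlier guarantee needs an additional hypothesis when $d\ge3$.

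## 1 Introduction

In a two-stage problem with covariates, a decision $z_0\in Z_0\subset\mathbb R^{n_0}$ is taken first. A covariate $X$ in a compact set $\mathcal X\subset\mathbb R^d$ is then revealed, and a second decision $z(X)\in Z\subset\mathbb R^n$, $n\ge1$, must be taken before the outcome $Y$ is known. Let $\mathcal F$ be the set of all measurable plans $z:\mathbb R^d\to Z$, and let $\Pi=Z_0\times\mathcal F$. The optimal cost is

$$v^\star=\inf_{(z_0,z)\in\Pi}\ \ell_0(z_0)+\mathbb E\,\ell(z_0,z(X),Y).\tag{1}$$

The law $M$ of $(X,Y)$ is unknown. We observe $N$ independent samples, with empirical distribution $M_N$.

**Assumption 1.1** (Convexity and Regularity)**.** *The sets $Z_0$ and $Z$ are nonempty, compact and convex, and $\ell_0$ is convex and continuous. The loss $\ell$ is measurable with values in $[0,L]$. It is convex in $(z_0,z)$ and $\mathcal L$-Lipschitz in $(z_0,z)$ for some norm.*

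This assumption is in force throughout, and we put $\Lambda=\max\{L,\mathcal L\operatorname{diam}(Z_0\times Z)\}$. No regularity is required of $M$, or of $\ell$ as a function of the outcome.

**Regularization** Let $k$ be a bounded probability density with compact support $K$. For $h>0$ put $k_h(u)=h^{-d}k(u/h)$ and

$$Tf(x,y)=\int f(u,y)k_h(u-x)\,du,\qquad M_hf=M[Tf],\qquad M_{N,h}f=M_N[Tf].$$

Thus $M_h$ and $M_{N,h}$ arise by adding noise with density $k_h$ to the covariate. For $\pi=(z_0,z)$ write $f_\pi(u,y)=\ell(z_0,z(u),y)$. The out-of-sample cost of $\pi$, applied to the perturbed covariate, is

$$c(\pi)=\ell_0(z_0)+M_hf_\pi .$$

By Jensen's inequality the deterministic plan $x\mapsto\int z(u)k_h(u-x)\,du$ costs at most $c(\pi)$ in (1). In particular $c(\pi)\ge v^\star$.

**Data-Driven Formulations** The worst-case mean of $f$ over the Neyman ball of radius $r$ around a distribution $P$ is

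$$R_r(P,f)=\sup\big\{P[qf]:\ q>0,\ Pq=1,\ P[(q-1)^2/q]\le r\big\}.$$

The adversary may act before or after the noise is added. This gives two convex objectives,

$$\tilde c_r(\pi)=\ell_0(z_0)+R_r(M_N,Tf_\pi),\tag{2}$$

$$\hat c_r(\pi)=\ell_0(z_0)+R_r(M_{N,h},f_\pi),\tag{3}$$

with infima $\tilde v_r$ and $\hat v_r$ over $\Pi$. An out-of-sample guarantee states that, with high probability, the cost of a minimizer exceeds the optimal value by at most a given *slack*.

### 1.1 Related Work

Formulation (2) is due to Van Parys and Bennouna (2022). Their main result, Theorem 3.6, concerns Lipschitz kernels and radii with $r\to0$ and $Nr\to\infty$. It asserts that a slack of order $\sqrt r/h+r/h^2$ is exceeded with probability at most $\exp(-(1-o(1))Nr)$. The ball itself raises the objective by only $O(\sqrt r)$, so for small $h$ nearly all of the protection comes from the slack.

For a fixed finite number of decision variables, Lam and Zhou (2017) obtain asymptotic confidence intervals for the optimal value under smoothness conditions. They calibrate the radius by a chi-square law with one degree of freedom more than the number of variables. Duchi et al. (2021) develop a general asymptotic theory. Duchi and Namkoong (2019) prove finite-sample guarantees with slack $O(r)$ from covering numbers or localized Rademacher complexities. For Lipschitz losses in $n$ variables their covering bound asks for $Nr$ of order $n\log N$. Our result removes this logarithm for convex losses and identifies the leading constant. It also applies to the class $\mathcal F$, which in general has no finite uniform cover.

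With covariates, Srivastava et al. (2021), Wang et al. (2024) and Fang et al. (2026) give guarantees for kernel estimates at a fixed context, under regularity conditions on the distribution. Mandal (2026) treats robust policy learning through uniform covering numbers of the policy class.

Several of our ingredients have precedents. Divergence balls around density estimates appear in Jiang and Guan (2016). Degrees of freedom that grow as a bandwidth shrinks are familiar from Fan et al. (2001), and Lemma 2.1 is related to the chi-square calculations of Goldfeld et al. (2020). The splitting of a convex loss into an affine part and a nonnegative Bregman remainder comes from Carmon et al. (2023). We perform it at a robust saddle point instead of the risk minimizer, which ties the remainder to the variance of the chosen decision.

### 1.2 Contributions

Let $\bar k$ be an integrable function with $k_h(u-x)\le\bar k(u)<\infty$ for all $u$ and all $x\in\mathcal X$. Define

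$$B=\int\bar k(u)\,du,\qquad p=1+n_0+nB,\qquad I_p(s)=\tfrac12\big(s-p-p\log(s/p)\big).$$

We have $B\ge1$, and one can always take $B=h^{-d}\|k\|_\infty\operatorname{vol}(\mathcal X+hK)$, where $\|k\|_\infty=\sup k$. The function $I_p$ is the Chernoff exponent of a chi-square variable with $p$ degrees of freedom.

1. For $Nr>p$ and any $\epsilon\in(0,1]$, formulation (3) needs a slack of only $C_\epsilon\Lambda r$. It fails with probability at most $6\exp(-I_p(Nr)+\epsilon Nr)$ (Theorem 3.2).
2. The exponent $I_p$ and the order of the slack are optimal. For uniform kernels the threshold $Nr=p$ is asymptotically exact (Section 3.3).
3. Formulation (2) has a finite-sample guarantee with slack of order $(Nh^d)^{-1/2}+r$. No radius $O(p/N)$ removes the first term, so the change from (2) to (3) is necessary. These bounds strengthen the earlier theorem when $Nrh^{d-2}\to\infty$ and contradict it when $Nrh^{d-2}\to0$ (Section 4.1).

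### 1.3 Notation

We write $\sigma(f)$ and $\hat\sigma(f)$ for the standard deviations of $f$ under $M_h$ and $M_{N,h}$. The letter $C$ denotes universal constants. In proofs of upper bounds we rescale the losses and the norm so that $\ell$ takes values in $[0,1]$, is $1$-Lipschitz, and $\operatorname{diam}(Z_0\times Z)\le1$.

Plans form a separable subset of $L^1(\bar k(u)\,du)$, and the means and variances below are continuous in this metric. Uniform bounds on them therefore need only be proved for countable classes. A statement holds with probability at least $\alpha$ if it holds on an event of at least that probability.

## 2 Regularized Formulations

This section bounds $M_h-M_{N,h}$ on two kinds of functions: those that are affine in the decision, and those that are nonnegative.

### 2.1 Affine Losses

Fix bounded measurable functions $b_0,\dots,b_{n_0}$ of $(u,y)$, and a bounded measurable $g(u,y)\in\mathbb R^n$. Let $V_1$ consist of all functions $\langle g(u,y),v(u)\rangle$ with $v$ bounded and measurable, and let

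$$V=V_1+\operatorname{span}\{1,b_0,\dots,b_{n_0}\}.$$

Although $V$ is infinite dimensional, the noise leaves it at most $p$ degrees of freedom.

**Lemma 2.1** (Degrees of Freedom)**.** *If $e_1,\dots,e_m\in V$ are centered and orthonormal in $L^2(M_h)$, then $\sum_jM(Te_j)^2\le p$.*

*Proof.* By Jensen's inequality, $T$ is a contraction from $L^2(M_h)$ to $L^2(M)$. For a finite-dimensional subspace $H$, let $\tau(H)$ be the sum of $M(Te)^2$ over an orthonormal basis. This sum does not depend on the basis. Adding one function to $H$ increases it by an amount in $[0,1]$.

Suppose that $H\subset V_1$, with orthonormal basis $e_j=\langle g,v_j\rangle$. Put

$$\Sigma(u)=\mathbb E\big[k_h(u-X)\,g(u,Y)g(u,Y)^\top\big],$$

and let $\Sigma^+$ be its pseudoinverse. The functions $\Sigma^{1/2}v_j$ are orthonormal in $L^2(du;\mathbb R^n)$. For $M_h$-almost all $(u,y)$, the vector $g(u,y)$ lies in the range of $\Sigma(u)$. Hence, $M$-almost everywhere,

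$$Te_j(x,y)=\int\big\langle k_h(u-x)\,\Sigma^+(u)^{1/2}g(u,y),\ \Sigma(u)^{1/2}v_j(u)\big\rangle\,du .$$

Bessel's inequality gives

$$\tau(H)\le\int\mathbb E\big[k_h(u-X)^2\,g^\top\Sigma^+g\big]\,du\le\int\bar k\,\operatorname{tr}(\Sigma^+\Sigma)\,du\le nB .$$

Thus $\tau(H)\le nB+n_0+2=p+1$ for every finite-dimensional $H\subset V$. Apply this to the span of the constant $1$ and the functions in the statement, and use $T1=1$. □

The next proof uses a Gaussian mixture of exponential moments, as in Hsu et al. (2012), and a shift of the Gaussian, as in Catoni and Giulini (2017).

**Lemma 2.2** (Chi-Square Tail)**.** *Let $Nr>p$ and $\epsilon\in(0,1/4]$. Let $\mathcal A\subset V$ be a countable set of functions with $|a|\le1/2$. With probability at least $1-2\exp(-I_p(Nr)+5\epsilon Nr)$,*

$$(M_h-M_{N,h})a\le(1-\epsilon)\sqrt r\,\sigma(a)+5r/\epsilon\qquad\forall a\in\mathcal A .$$

*Proof.* By continuity of measure we may assume that $\mathcal A$ is finite. Let $e_1,\dots,e_m$ be an orthonormal basis of the span of the functions $a-M_ha$. The vector $\xi=-(Te_j(X,Y))_j$ is centered. Its covariance is at most the identity, and has trace at most $p$ by Lemma 2.1.

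Bars denote sample averages, and norms in this proof are Euclidean. If $\alpha$ is the coordinate vector of $a-M_ha$, then almost surely

$$\|\alpha\|=\sigma(a),\qquad|\langle\alpha,\xi\rangle|\le1,\qquad\langle\alpha,\bar\xi\rangle=(M_h-M_{N,h})a .$$

*Truncation.* Let $\xi'=\xi\,\mathbb 1\{\|\xi\|^2\le\epsilon N\}$ and $\zeta=\xi'-\mathbb E\xi'$. A sample is truncated with probability at most $p/(\epsilon N)\le r/\epsilon$, so $\langle\alpha,\mathbb E\xi'\rangle\le r/\epsilon$. The number $J$ of truncated samples satisfies $\mathbb Ee^J\le\exp((e-1)Nr/\epsilon)$. Outside an event of probability at most $e^{-Nr}$ we thus have $J\le3Nr/\epsilon$, and then

$$\langle\alpha,\bar\xi\rangle\le\langle\alpha,\bar\zeta\rangle+4r/\epsilon\qquad\forall a\in\mathcal A.\tag{4}$$

The covariance $\Gamma$ of $\zeta$ is at most the identity and has trace at most $p$. Moreover $\|\zeta\|^2\le4\epsilon N$ and $|\langle\alpha,\zeta\rangle|\le2$.

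*Mixture.* Put $\theta=1-p/(Nr)$, and let $\gamma\sim\mathcal N(0,\theta\,\mathrm{Id}/N)$ be independent of the data. Define

$$\rho(w)=\mathbb E\big[e^{\langle w,\zeta\rangle}-1-\langle w,\zeta\rangle-\tfrac12\langle w,\zeta\rangle^2\big],\qquad\Phi=\mathbb E_\gamma\exp\big(N\langle\gamma,\bar\zeta\rangle-N\rho(\gamma)\big).$$

Since $\mathbb Ee^{\langle w,\zeta\rangle}\le\exp(\frac12w^\top\Gamma w+\rho(w))$,

$$\mathbb E\Phi\le\det(\mathrm{Id}-\theta\Gamma)^{-1/2}\le(1-\theta)^{-p/2}.\tag{5}$$

The last step uses $-\log(1-\theta\lambda)\le-\lambda\log(1-\theta)$ for $\lambda\in[0,1]$.

*Shift.* Suppose that (4) holds and that some $a$ violates the claim. Then $v=\theta\sqrt r\,\alpha/(\|\alpha\|+\sqrt r/\epsilon)$ satisfies

$$\|v\|^2\le\theta^2r,\qquad|\langle v,\zeta\rangle|\le2\epsilon,\qquad\langle v,\bar\zeta\rangle\ge(1-\epsilon)\theta r .$$

Translating $\gamma$ by $v$ and applying Jensen's inequality gives

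$$\log\Phi\ge N\langle v,\bar\zeta\rangle-\frac{N\|v\|^2}{2\theta}-N\,\mathbb E_\gamma\rho(v+\gamma).$$

Let $s=\langle v,\zeta\rangle$ and $t=\theta\|\zeta\|^2/(2N)$, so that $|s|,t\le2\epsilon$. Integration over $\gamma$ shows that $\mathbb E_\gamma\rho(v+\gamma)$ is the expectation over $\zeta$ of

$$e^{s+t}-1-s-t-\tfrac12s^2\ \le\ \tfrac14|s+t|^3+|s|t+\tfrac12t^2\ \le\ 2\epsilon s^2+4\epsilon t .$$

As $\mathbb Es^2\le r$ and $\mathbb Et\le r/2$, we obtain $\log\Phi\ge\theta Nr/2-5\epsilon Nr$. By (5) and Markov's inequality, this has probability at most $\exp(-I_p(Nr)+5\epsilon Nr)$. The same quantity bounds $e^{-Nr}$. □

### 2.2 Nonnegative Losses

For nonnegative functions a small relative error will be acceptable. Discretizing each level set at its own scale then avoids a factor $\log N$.

**Lemma 2.3** (Relative Deviations)**.** *Let $W\subset\mathbb R^m$ be compact, and let $W\times Z$ have diameter at most $2$ in some norm. Let $\phi(w,z,u,y)\in[0,1]$ be measurable and $1$-Lipschitz in $(w,z)$. Let $\eta\in(0,1/2]$ and $t>0$. With probability at least $1-e^{-t}$, every function $f(u,y)=\phi(w,z(u),u,y)$ with $w\in W$ and $z\in\mathcal F$ satisfies*

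$$(M_h-M_{N,h})f\le\eta M_hf+C\,\frac{(m+nB)\log(1/\eta)+t}{\eta N}.$$

*Proof.* Put $\tau=\eta/10$, $s_j=(1-\tau)^j$ and $\omega_j=s_{j-1}-s_j$. Then

$$\sum_{j\ge1}\omega_j=1,\qquad\sum_{j\ge1}\omega_j\log(1/\omega_j)\le\log(e/\tau).\tag{6}$$

The usual volume bound provides nets $W_j\subset W$ and $Z_j\subset Z$, $j\ge1$, with $|W_j|\le(10/\omega_j)^m$ and $|Z_j|\le(10/\omega_j)^n$, such that rounding both components moves $(w,z)$ by at most $\omega_{j+2}$.

Let $f_j$ be obtained from $f$ by rounding $w$ and $z(u)$ measurably, and let $\psi_j=\mathbb 1\{f_j>s_{j+1}\}$. Then $\mathbb 1\{f>s_j\}\le\psi_j\le\mathbb 1\{f>s_{j+2}\}$, and therefore

$$(1-\tau)^3\sum_j\omega_j\psi_j\le f\le\sum_j\omega_j\psi_j.\tag{7}$$

Fix $j$ and $w\in W_j$. For $a\in Z_j$ and $u$ with $\bar k(u)>0$, define

$$\zeta_i=\frac{k_h(u-X_i)}{\bar k(u)}\,\mathbb 1\{\phi(w,a,u,Y_i)>s_{j+1}\}\in[0,1],\qquad S_a(u)=(1-\tau)\mathbb E\zeta_1-\frac1N\sum_i\zeta_i .$$

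From $e^{-\tau\zeta_i}\le1-\tau(1-\tau)\zeta_i$ we get $\mathbb Ee^{\tau NS_a(u)}\le1$. Hence, with the supremum taken over $Z_j$-valued plans,

$$\mathbb E\sup\big[(1-\tau)M_h\psi_j-M_{N,h}\psi_j\big]_+\le\int\bar k(u)\,\mathbb E\max_a[S_a(u)]_+\,du\le\frac{B\log(1+|Z_j|)}{\tau N}.$$

Apply Lemma A.1 to the functions $T\psi_j$, with parameters $\tau$ and

$$t_j=t+\log\frac{|W_j|}{\omega_j},\qquad\beta_j=\frac{B\log(1+|Z_j|)+t_j}{\tau N}.$$

Take a union bound over $j$ and $w\in W_j$. With probability at least $1-e^{-t}$, all these indicators satisfy $M_{N,h}\psi_j\ge(1-7\tau)M_h\psi_j-7\beta_j$. By (7),

$$M_{N,h}f\ge(1-10\tau)M_hf-7\sum_j\omega_j\beta_j .$$

The bounds (6) on the weights now give the claim. □

## 3 Robust Formulations

By Lemma B.1, formulation (3) penalizes the standard deviation:

$$\big|\hat c_r(\pi)-\ell_0(z_0)-M_{N,h}f_\pi-\sqrt r\,\hat\sigma(f_\pi)\big|\le Lr.\tag{8}$$

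Lemma 2.2 shows that such a penalty covers the error of an affine loss. We now reduce convex losses to that case.

### 3.1 Saddle Point Decomposition

Define the deterministic benchmark

$$v_r^\circ=\inf_{\pi\in\Pi}\ \big\{c(\pi)+3\sqrt r\,\sigma(f_\pi)\big\}.$$

We use the normalization of Section 1.3, and identify $\pi$ with the function $\pi(u)=(z_0,z(u))$.

**Proposition 3.1.** *There are a decision $\pi^\circ$ and a measurable $g(u,y)\in\mathbb R^{n_0+n}$ of dual norm at most $1$, both independent of the data, such that the functions*

$$a_\pi=f_{\pi^\circ}+\langle g,\pi-\pi^\circ\rangle,\qquad D_\pi=f_\pi-a_\pi$$

*have the following properties. Outside one $M_h$-null set, $|a_\pi|\le1$ and $0\le D_\pi\le2$ for all $\pi$. Moreover,*

$$M_hD_\pi\le2\big(c(\pi)+3\sqrt r\,\sigma(f_\pi)-v_r^\circ+18r\big)\qquad\forall\pi\in\Pi.\tag{9}$$

*Proof.* Consider

$$\mathcal Q=\{q\in L^2(M_h):\ q\ge\tfrac12,\ M_hq=1,\ M_h(q-1)^2\le9r\},\qquad F(\pi,q)=\ell_0(z_0)+M_h[qf_\pi].$$

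The Cauchy–Schwarz inequality and the choice $q=1+3\sqrt r(f_\pi-M_hf_\pi)/(\sigma(f_\pi)+6\sqrt r)$ give

$$-18r\le\max_{q\in\mathcal Q}F(\pi,q)-c(\pi)-3\sqrt r\,\sigma(f_\pi)\le0.\tag{10}$$

The set $\mathcal Q$ is convex and weakly compact. The function $F$ is affine and weakly continuous in $q$, and convex and $L^2(M_h)$-continuous in $\pi$. The minimax theorem of Sion (1958) therefore yields $q^\circ\in\mathcal Q$ with

$$\inf_\pi F(\pi,q^\circ)=\inf_\pi\max_qF(\pi,q)\ge v_r^\circ-18r .$$

Extend $\ell(\cdot,y)$ to a convex $1$-Lipschitz function on $\mathbb R^{n_0+n}$ by infimal convolution with the norm. The set $\Pi$ is closed, bounded and convex in $L^2(q^\circ M_h;\mathbb R^{n_0+n})$, so $F(\cdot,q^\circ)$ has a minimizer $\pi^\circ\in\Pi$.

The functional $w\mapsto M_h[q^\circ\ell(w(u,y),y)]$ is convex and continuous on this Hilbert space. Its conjugate is the integral of the pointwise conjugates, by the interchange of minimization and integration (Rockafellar and Wets 2009, Theorem 14.60). Its subgradients are thus pointwise subgradients almost everywhere. The subdifferential sum rule now gives $g$ with $g(u,y)\in\partial\ell(\pi^\circ(u),y)$ almost everywhere and

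$$\ell_0(z_0)-\ell_0(z_0^\circ)+M_h\big[q^\circ\langle g,\pi-\pi^\circ\rangle\big]\ge0\qquad\forall\pi\in\Pi .$$

Set $g=0$ on the exceptional set. The pointwise bounds follow from the subgradient inequality and $|\langle g,\pi-\pi^\circ\rangle|\le1$. Finally,

$$\tfrac12M_hD_\pi\le M_h[q^\circ D_\pi]\le F(\pi,q^\circ)-F(\pi^\circ,q^\circ),$$

and (9) follows from (10) and the choice of $q^\circ$. □

Since $\mathbb EM_{N,h}=M_h$, the exceptional set is almost surely $M_{N,h}$-null as well. We may therefore redefine $D_\pi$ to be zero there.

### 3.2 Out-of-Sample Performance

**Theorem 3.2.** *Let Assumption 1.1 hold, and let $M$, $N$ and $h>0$ be arbitrary. Let $r>p/N$ and $\epsilon\in(0,1]$. With probability at least*

$$1-6\exp\big(-I_p(Nr)+\epsilon Nr\big),$$

*every $\pi\in\Pi$ satisfies*

$$c(\pi)\le\hat c_r(\pi)+\epsilon\big(\hat c_r(\pi)-\hat v_r\big)+\frac{C\log(2/\epsilon)}{\epsilon}\,\Lambda r,\tag{11}$$

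*and*

$$\hat v_r\le\inf_{\pi\in\Pi}\big\{c(\pi)+3\sqrt r\,\sigma(f_\pi)\big\}+3\Lambda r.\tag{12}$$

*In particular, on this event every minimizer of (3) has cost at most $\hat v_r+C\epsilon^{-1}\log(2/\epsilon)\Lambda r$.*

*Proof.* Put $\eta=\epsilon/65$. The letter $A$ denotes quantities of the form $C\epsilon^{-1}\log(2/\epsilon)$, and may change from line to line.

The functions $a_\pi$ belong to a space $V$ as in Section 2.1. Indeed, take $b_0=f_{\pi^\circ}-\langle g,\pi^\circ\rangle$, let $b_1,\dots,b_{n_0}$ be the first $n_0$ coordinates of $g$, and build $V_1$ from the remaining coordinates.

Apply Lemma 2.2 to $a_\pi/2$ with parameter $\epsilon/5$. Apply Lemma 2.3 with $t=Nr$ to $D_\pi/2$, where $w=z_0$. Apply it again to $(f_\pi-b)^2/2$, where $w=(b,z_0)\in[0,1]\times Z_0$ and the norm is $|b|+\|(z_0,z)\|$. In both cases $m+nB\le p<Nr$. We obtain, for all $\pi$ and $b$,

$$(M_h-M_{N,h})a_\pi\le(1-\epsilon/5)\sqrt r\,\sigma(a_\pi)+Ar,\tag{13}$$

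$$(M_h-M_{N,h})D_\pi\le\eta M_hD_\pi+Ar,\tag{14}$$

$$M_{N,h}(f_\pi-b)^2\ge(1-\eta)M_h(f_\pi-b)^2-Ar.\tag{15}$$

Next fix a deterministic $\pi_1$ that attains $v_r^\circ$ to within $r/2$, and let $f=f_{\pi_1}$. Both $Tf$ and $T[(f-M_hf)^2]$ take values in $[0,1]$ and have variance at most $\sigma(f)^2$. By Bernstein's inequality, with probability at least $1-2e^{-Nr}$,

$$M_{N,h}f\le M_hf+\sqrt{2r}\,\sigma(f)+r/3,$$

$$\hat\sigma(f)^2\le\sigma(f)^2+\sqrt{2r}\,\sigma(f)+r/3\le(\sigma(f)+\sqrt r)^2 .$$

Together with (8) this gives $\hat v_r\le v_r^\circ+3r$, which is (12). The total failure probability is at most $2\exp(-I_p(Nr)+\epsilon Nr)+4e^{-Nr}$, which is within the stated bound.

The rest of the proof is deterministic. Fix $\pi$ and abbreviate

$$\Delta=c(\pi)-\hat c_r(\pi),\qquad\gamma=\hat c_r(\pi)-\hat v_r,\qquad\sigma=\sigma(f_\pi),\qquad\mu=M_hD_\pi .$$

Inequalities (9) and (12) give

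$$\mu\le2(\Delta+\gamma)+6\sqrt r\,\sigma+42r.\tag{16}$$

Since $0\le D_\pi\le2$, we have $\sigma(a_\pi)\le\sigma+\sqrt{2\mu}$. Hence

$$\sqrt r\,\sigma(a_\pi)\le\sqrt r\,\sigma+\eta\mu+r/(2\eta).$$

Taking $b=M_{N,h}f_\pi$ in (15) gives $\hat\sigma(f_\pi)\ge(1-\eta)\sigma-\sqrt{Ar}$. Therefore

$$\begin{aligned}\Delta&\le(M_h-M_{N,h})(a_\pi+D_\pi)-\sqrt r\,\hat\sigma(f_\pi)+r\\&\le(\eta-\epsilon/5)\sqrt r\,\sigma+2\eta\mu+Ar\\&\le(13\eta-\epsilon/5)\sqrt r\,\sigma+4\eta(\Delta+\gamma)+Ar.\end{aligned}$$

The first inequality is (8). The second uses (13), (14) and the two bounds on standard deviations, and the third uses (16). The coefficient of $\sigma$ vanishes by the choice of $\eta$. Solving for $\Delta$ and using $4\eta/(1-4\eta)\le\epsilon$ proves (11). □

**Remark 3.3** (Calibration)**.** We have $I_p(s)\ge\frac12(\sqrt s-\sqrt p)^2$. For $t>0$ and $\delta\in(0,1]$, choose

$$r=(1+\delta)^2\,\frac{\big(\sqrt p+\sqrt{2t}\big)^2}{N},\qquad\epsilon=\delta^2/8 .$$

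Theorem 3.2 then holds with probability at least $1-6e^{-t}$. This radius does not involve the loss, the distribution or an unspecified constant. By (12), the certified cost exceeds $\inf_\pi c(\pi)$ by at most $C_\delta\Lambda\sqrt{(p+t)/N}$ whenever $p+t\le N$.

**Corollary 3.4** (Moderate Deviations)**.** *Let $h$ and $r$ depend on $N$, with $r\to0$ and $Nr/p\to\infty$. Let $\hat c_r(\pi_N)\le\hat v_r+r$, and let $\delta_N/r\to\infty$. Then*

$$\limsup_{N\to\infty}\frac1{Nr}\log\mathbb P\big[c(\pi_N)>\hat v_r+\delta_N\big]\le-\frac12 .$$

*If also $h\to0$, then $\limsup_N\hat v_r\le v^\star$ almost surely, for every $M$.*

*Proof.* We have $I_p(Nr)/(Nr)\to1/2$. The first claim follows from Theorem 3.2 because $\epsilon$ is arbitrary.

For the second, fix $\pi$ with a continuous plan. Uniform continuity on compact sets gives $M_{N,h}f_\pi=M_Nf_\pi+o(1)$. By (8) and the strong law of large numbers, $\limsup\hat v_r\le\ell_0(z_0)+Mf_\pi$ almost surely. Continuous plans are dense in $\mathcal F$ for the $L^1$ norm of the law of $X$, since one can approximate by a continuous function and project onto $Z$. A sequence of such decisions therefore has costs tending to $v^\star$. □

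### 3.3 Sharpness

Our lower bounds use the following *noise instance*. Let $\ell_0=0$, $Z_0\times Z=[-1,1]^{n_0+n}$ and $\ell=1+\langle(z_0,z),y\rangle$. Let $X$ be uniform on $\mathcal X$, and let $Y$ be independent of $X$ and uniform on the signed coordinate vectors. Here $\Lambda=2$ for the maximum norm. Every decision has $c(\pi)=1$, so the slack needed is exactly $1-\hat v_r$. Below, $G$ is a standard normal variable.

**Proposition 3.5** (Critical Radius)**.** *Consider the noise instance with $\mathcal X=[0,1]^d$, $n_0=0$ and $n$ fixed. Suppose that $h\to0$, $Nh^d\to\infty$ and $\limsup Nh^dr<n\|k\|_2^2$. Then, for some $\kappa>0$,*

$$\mathbb P\big[1-\hat v_r\ge\kappa(Nh^d)^{-1/2}\big]\to1 .$$

*Proof.* The volume of $U=\{u:u-hK\subset\mathcal X\}$ tends to one. Put

$$S_j(u)=\frac1N\sum_iY_{ij}k_h(u-X_i),\qquad s^2=\frac{\|k\|_2^2}{nNh^d}.$$

For $u\in U$, the law of $S_j(u)/s$ does not depend on $u$ or $j$. It has variance one, and tends to the law of $G$ by Lindeberg's theorem.

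Let $\psi$ be a Lipschitz function. Replacing one sample changes $\int_U\psi(S_j/s)\,du$ by $O(1/(Ns))$. By the Efron–Stein inequality this integral has variance $O(h^d)$, so it converges in probability to $\mathbb E\psi(G)$.

Let $\chi$ denote clipping to $[-A,A]$. Take $z_j=-\chi(S_j/s)/A$ on $U$, and $z_j=0$ elsewhere. The choice $\psi(t)=t\chi(t)$ gives

$$M_{N,h}f_\pi=1-\frac{ns}A\big(\mathbb E[G\chi(G)]+o_{\mathbb P}(1)\big).$$

On $U$, the function $N^{-1}\sum_iY_{ij}^2k_h(u-X_i)$ has mean $1/n$ and variance at most $s^2\to0$. The choice $\psi=\chi^2$ therefore gives

$$M_{N,h}(f_\pi-1)^2\le A^{-2}(1+o_{\mathbb P}(1)).$$

By (8) and $r=O(s^2)$,

$$1-\hat v_r\ge A^{-1}\big(ns\,\mathbb E[G\chi(G)]-\sqrt r\big)-o_{\mathbb P}(s).$$

By hypothesis $\limsup\sqrt r/(ns)<1$. Since $\mathbb E[G\chi(G)]\to1$ as $A\to\infty$, a large fixed $A$ proves the claim. □

If $k$ is uniform on $K$, then $\|k\|_2^2=\|k\|_\infty$ and we may take $p\sim n\|k\|_2^2h^{-d}$. Fix $\delta\in(0,1)$. At $r=(1+\delta)p/N$, a slack $O(r)$ suffices for every instance, with failure probability exponentially small in $p$. At $r=(1-\delta)p/N$, the noise instance needs a slack of order $\sqrt r$ with probability tending to one.

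**Proposition 3.6** (Exponent)**.** *Let $\mathcal X$ consist of $B$ points for which the sets $x+hK$ are disjoint, and take $\bar k=\sum_{x\in\mathcal X}k_h(\cdot-x)$. Fix $h$, $n_0$, $n$ and $s>0$. In the noise instance, with $r=s/N$ and any $\delta_N=o(N^{-1/2})$,*

$$\liminf_{N\to\infty}\mathbb P[1-\hat v_r>\delta_N]\ge\mathbb P[\chi^2_{p-1}>s].$$

*Proof.* Restrict attention to plans that are constant on each set $x+hK$. The functions $a=Tf_\pi-1$ then lie in a space $H\subset L^2(M)$ of centered functions, of dimension $n_0+nB=p-1$. They include a ball of some radius $\kappa>0$ around zero in $H$. For these plans $\hat\sigma(f_\pi)^2\le M_Na^2$.

On the unit sphere of $H$ we have $M_Na^2\to1$ uniformly, in probability. By the central limit theorem, the square of $S_N=\sqrt N\max_{\|a\|=1}(-M_Na)$ converges in law to $\chi^2_{p-1}$. By (8),

$$\sqrt N(1-\hat v_r)\ge\kappa(S_N-\sqrt s)-o_{\mathbb P}(1),$$

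and the claim follows. □

Stirling's formula gives $\log\mathbb P[\chi^2_{p-1}>s]\ge-I_p(s)-C\log s$ for $s\ge p\ge2$. So, for any kernel, $I_p(s)$ in Theorem 3.2 cannot be replaced by $I_p(s)+\delta s$ with a fixed $\delta>0$.

The order of the slack is optimal too. Let $\ell_0=0$ and $\ell=Y$, where $Y$ is Bernoulli with mean $r/4$. With probability $(1-r/4)^N$ all samples vanish, and then $\hat v_r=0$. As $r\to0$, a slack below $r/4$ thus permits an exponent of at most $(1+o(1))Nr/4$.

## 4 Discussion

### 4.1 The Original Ambiguity Set

We return to formulation (2). The following guarantee holds at every radius, and its proof does not use convexity.

**Theorem 4.1.** *Let $r>0$ and $\epsilon\in(0,1]$. With probability at least $1-2\exp(-(1-\epsilon)Nr/2)$,*

$$c(\pi)\le\tilde c_r(\pi)+\frac{C\Lambda}\epsilon\Big(\sqrt{(n_0+n)B/N}+r\Big)\qquad\forall\pi\in\Pi .$$

*Proof.* Let $\varsigma_i$ be independent random signs. Move the supremum inside the integral defining $T$, and apply Dudley's entropy bound on $Z_0\times Z$ for each $u$. This gives

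$$\mathbb E\sup_\pi\Big|\frac1N\sum_i\varsigma_iTf_\pi(X_i,Y_i)\Big|\le C\sqrt{\frac{n_0+n}N}\int\sqrt{\mathbb E\,k_h(u-X)^2}\,du .$$

The integral is at most $\int(\bar k(u)\,\mathbb Ek_h(u-X))^{1/2}du\le\sqrt B$.

Consider the functions $\phi=Tf_\pi$ and $(\phi-b)^2$ with $b\in[0,1]$. By symmetrization and contraction, the expected supremum of $|M-M_N|$ over them is at most $\rho=C\sqrt{(n_0+n)B/N}$.

Put $\eta=\epsilon/20$ and $\beta=(\rho+r)/\eta$. Let $s$ and $\tilde s$ be the standard deviations of $\phi$ under $M$ and $M_N$. Apply Lemma A.1 to $(\phi-b)^2$ with $t=Nr$, and take $b=M_N\phi$. With probability at least $1-e^{-Nr}$, every $\phi$ then satisfies

$$\tilde s\ge(1-7\eta)s-\sqrt{7\beta}.$$

Next apply (17) to the functions $\phi/((1-10\eta)\sqrt r\,s+\beta)$, with $t=(1-10\eta)^2Nr/2\ge(1-\epsilon)Nr/2$. The three terms of its final bound are at most $2\eta$, $1$ and $\eta$. On both events,

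$$(M-M_N)\phi\le(1-7\eta)\sqrt r\,s+2\beta\le\sqrt r\,\tilde s+5\beta .$$

Lemma B.1 completes the proof. □

In contrast with (3), no constant multiple of the critical radius removes the square-root term.

**Proposition 4.2.** *Consider the noise instance with $\mathcal X=[0,1]^d$, $n_0=0$, $n=1$ and any kernel $k$. Suppose that $h\to0$, $Nh^d\to\infty$ and $Nh^dr=O(1)$. Then, for some $\kappa>0$,*

$$\mathbb P\big[1-\tilde v_r\ge\kappa(Nh^d)^{-1/2}\big]\to1 .$$

*Proof.* Fix $m$. Take bounded functions $\psi_1,\dots,\psi_m$ supported in the unit cube and linearly independent in $L^2$. Let $\phi_j(x)=\int\psi_j(x+e)k(e)\,de$.

The Fourier transform of $k$ is analytic and not identically zero, so it is nonzero almost everywhere. The $\phi_j$ are therefore linearly independent. After a linear change of the $\psi_j$, we may assume that the $\phi_j$ are orthonormal in $L^2(\mathbb R^d)$. All these functions are supported in one cube, whose side $a$ does not depend on $m$.

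Place $J\sim(ah)^{-d}$ disjoint copies of this cube, scaled by $h$, inside $\mathcal X$. Denote the translated and dilated functions by $\psi_{lj}$ and $\phi_{lj}$, $l\le J$. Put

$$S_{lj}=M_N[y\,\phi_{lj}(x)],\qquad z=-\kappa_0\sum_{l,j}\operatorname{sign}(S_{lj})\,\psi_{lj},\qquad\kappa_0=\Big(\sum_j\|\psi_j\|_\infty\Big)^{-1}.$$

This plan is feasible, and $M_NTf_\pi=1-\kappa_0\sum_{l,j}|S_{lj}|$. Lindeberg's theorem and uniform integrability give $\mathbb E|S_{lj}|\sim\sqrt{h^d/N}\,\mathbb E|G|$. The sum has variance $O(1/N)$ by the Efron–Stein inequality. Hence

$$\sqrt{Nh^d}\,\sum_{l,j}|S_{lj}|\to ma^{-d}\,\mathbb E|G|\quad\text{in probability}.$$

Moreover $\mathbb E\sum_{l,j,j'}|(M_N-M)[\phi_{lj}\phi_{lj'}]|=O((Nh^d)^{-1/2})$. By orthogonality,

$$M_N(Tf_\pi-1)^2\to\kappa_0^2ma^{-d}\quad\text{in probability}.$$

Lemma B.1 now yields

$$\sqrt{Nh^d}\,(1-\tilde v_r)\ge\kappa_0\Big(ma^{-d}\,\mathbb E|G|-\sqrt{ma^{-d}Nh^dr}\Big)-o_{\mathbb P}(1).$$

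For a large fixed $m$, the bracket is positive and bounded away from zero. □

We can now compare with Theorem 3.6 of Van Parys and Bennouna (2022). Let $h\to0$, $Nh^d\to\infty$, $r\to0$ and $Nr\to\infty$. Write $\delta_N\asymp\sqrt r/h+r/h^2$ for their slack.

Suppose first that $Nrh^{d-2}\to\infty$, which always holds when $d\le2$. The slack in Theorem 4.1 is then $o(\delta_N)$. Multiplying $r$ by a constant changes $\tilde c_r$ uniformly by $O(\sqrt r)=o(\delta_N)$. Their conclusion therefore holds with the exponent $Nr$ replaced by any constant multiple of it.

Suppose instead that $Nrh^{d-2}\to0$. Then $\delta_N=o((Nh^d)^{-1/2})$, and Proposition 4.2 shows that their slack is exceeded with probability tending to one. An example within their assumptions is $d=3$, $h=N^{-1/6}$ and $r=(\log N)^2/N$, with the Epanechnikov kernel.

The step of their proof that fails is the transfer of a moderate deviation principle to the Kantorovich norm. It would give $\|M_N-M\|=O_{\mathbb P}(\sqrt r)$, whereas for uniform covariates this distance is at least of order $N^{-1/d}$.

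### 4.2 Limitations

For continuous covariates and a nonuniform kernel, our bounds locate the critical radius only up to the factor $\|k\|_\infty/\|k\|_2^2$. We have not optimized the universal constant in the slack. Formulation (3) is convex, but we have not analyzed an algorithm for it.

## References

P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. **Annals of Statistics**, 33, 2005.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. **Comptes Rendus Mathématique**, 334, 2002.

D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. **Mathematics of Operations Research**, 46, 2021.

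J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. **Journal of Machine Learning Research**, 20, 2019.

J. Fan, C. Zhang and J. Zhang. Generalized likelihood ratio statistics and Wilks phenomenon. **Annals of Statistics**, 29, 2001.

L. Fang, J. Cheng, G. Hanasusanto and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. **IEEE Transactions on Information Theory**, 66, 2020.

D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. **Electronic Communications in Probability**, 17, 2012.

R. Jiang and Y. Guan. Data-driven chance constrained stochastic program. **Mathematical Programming**, 158, 2016.

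D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.

H. Lam and E. Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. **Operations Research Letters**, 45, 2017.

R. T. Rockafellar and R. J-B Wets. **Variational Analysis**. Springer, 2009.

M. Sion. On general minimax theorems. **Pacific Journal of Mathematics**, 8, 1958.

P. Srivastava, Y. Wang, G. Hanasusanto and C. P. Ho. On data-driven prescriptive analytics with side information: A regularized Nadaraya-Watson approach. arXiv:2110.04855, 2021.

B. Van Parys and M. A. Bennouna. Robust two-stage optimization with covariate data. **Optimization Online**, 2022.

Y. Wang, G. Hanasusanto and C. P. Ho. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764, 2024.

## A Concentration Inequalities

We use the inequality of Bousquet (2002) in the following form. Consider a countable class of functions with $|\phi-M\phi|\le b$ and variance at most $v$, and let $S=\sup_\phi(M-M_N)\phi$. With probability at least $1-e^{-t}$,

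$$S\le\mathbb ES+\sqrt{\frac{2t(v+2b\,\mathbb ES)}N}+\frac{bt}{3N}\le2\,\mathbb ES+\sqrt{\frac{2tv}N}+\frac{4bt}{3N}.\tag{17}$$

The next lemma follows by a standard reweighting of the class, as in Bartlett et al. (2005).

**Lemma A.1.** *Consider a countable class of functions with values in $[0,1]$. Let $\eta\in(0,1]$, $t>0$ and $\beta\ge t/(\eta N)$, and suppose that*

$$\mathbb E\sup_\phi[(1-\eta)M\phi-M_N\phi]_+\le\beta .$$

*Then, with probability at least $1-e^{-t}$, every $\phi$ satisfies $(M-M_N)\phi\le7(\eta M\phi+\beta)$.*

*Proof.* Apply (17) to the functions $\phi/(\eta M\phi+\beta)$. The hypothesis gives $\mathbb ES\le2$. Since $M\phi^2\le M\phi$, we may take $v=1/(4\eta\beta)\le N/(4t)$ and $b=1/\beta\le N/t$. Thus $S\le4+1/\sqrt2+4/3<7$. □

## B Neyman Divergence Optimization

The following is the Neyman counterpart of Theorem 1 of Duchi and Namkoong (2019).

**Lemma B.1.** *If $f$ takes values in $[0,L]$ and has standard deviation $s$ under $P$, then*

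$$|R_r(P,f)-Pf-\sqrt r\,s|\le Lr .$$

*Proof.* The case $s=0$ is trivial, so let $s>0$ and $\bar f=f-Pf$. The density $q=1+\sqrt r\bar f/(s+L\sqrt r)$ is at least $s/(s+L\sqrt r)$, and hence is feasible. It gives

$$P[q\bar f]=\frac{\sqrt r\,s^2}{s+L\sqrt r}\ge\sqrt r\,s-Lr .$$

Conversely, let $q$ be feasible and put $Q=qP$. For bounded $\psi$, the Cauchy–Schwarz inequality gives

$$(Q-P)\psi=Q[(1-1/q)\psi]\le\sqrt{r\,Q\psi^2}.$$

Put $w=(Q\bar f^2)^{1/2}$. The choice $\psi=\bar f^2$ gives $w^2\le s^2+L\sqrt r\,w$, so $w\le s+L\sqrt r$. The choice $\psi=\bar f$ then gives $Qf-Pf\le\sqrt r\,s+Lr$. □
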